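\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EABF}{\mathrm{EABF}}
\newcommand{\EPE}{\mathrm{EPE}}
\newcommand{\hs}[1]{\|#1\|_{HS}}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\law}{law}

\title{Two-sided error control with expected Bayes factors for numerical posteriors in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We improve the bound of \citet{Christen2017} on the expected Bayes factor between a numerical and a theoretical Bayesian inverse problem. Their bound charges prior truncation its total variation distance, which equals one for an infinite series prior. We prove a dimension-free bound, for every prior and every forward map, that contains theirs. It charges the forward error through its conditional mean and the Hilbert--Schmidt norm of its quadratic variation. This second term has a finite constant exactly when the noise has finite Fisher information of second order. Under Lipschitz conditions we also prove matching upper and lower bounds: the expected errors in the Bayes factor and in the posterior add up, within constant factors, to the bias of the forward error plus the Hilbert--Schmidt norm of its covariance. For $m$ observations, noise level $\sigma$ and prior coefficients of size $j^{-a}$, the resulting truncation level is $(m/\sigma^2)^{2/(4a-1)}$, where mean square bounds require $(m/\sigma^2)^{1/(2a-1)}$. A linear and a nonlinear example show that it is optimal.
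\end{abstract}

\section{Introduction}\label{sec:intro}

Consider inference on a parameter $\theta$ in a Banach space, with prior $\pi$, from data
$$
y_i=G_i(\theta)+\sigma\xi_i,\qquad i=1,\dots,m,
$$
where the $\xi_i$ are independent with density $\rho$. Here $G$ is the Forward Map (FM) composed with the observation operator. A computation replaces $G$ by the output $G^n$ of a solver and $\pi$ by a truncated prior $\pi_k$. The normalizing constant $Z(y)$ of the posterior then becomes $Z^n_k(y)$. The ratio of the two is the Bayes factor between the models, and its expected absolute deviation from one is
$$
\EABF=\frac12\int\Big|\frac{Z^n_k(y)}{Z(y)}-1\Big|Z(y)\,dy:=\frac12\int|Z^n_k(y)-Z(y)|\,dy .
$$
The main result of \citet[Theorem 4.2]{Christen2017} states that, if $\rho$ is symmetric and $|G_i-G^n_i|\le K$ for all $i$, then
\begin{equation}\label{eq:old}
\EABF\le\rho(0)\frac{K}{\sigma}m+\tv{\pi_k-\pi}.
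\end{equation}
Their derivation is to first order in $K$, and the constant $\rho(0)$ presumes that $\rho$ is unimodal.

The last term in (\ref{eq:old}) takes no account of how little the discarded part of $\theta$ affects the data. It equals one whenever $\pi$ gives no mass to the truncated space, as for any nondegenerate Gaussian prior. This paper identifies what should replace it.

\subsection{Earlier error bounds}

Bayes factors were proposed for choosing a solver accuracy by \citet{Capistran2016}, and their expectation by \citet{Christen2016}. The bound (\ref{eq:old}) has since been applied to evolution equations \citep{Daza2020}. Its factor $m$ can be lowered to a multiple of $\sqrt m$ when $\rho$ has finite Fisher information. That step is classical \citep{Shepp1965} and we do not claim it as new.

Stability bounds for fixed data \citep{Stuart2010,Sprungk2020,Cvetkovic2025} depend on $1/Z(y)$, and so are not uniform in $m$ and $\sigma$. Averaging over the data removes this factor. In this way \citet{Cui2021} bound the Kullback--Leibler error of a reduced posterior by a trace over the discarded directions. Such trace bounds are small only if the mean square error of the FM is small relative to $\sigma^2$. Truncation errors of expectations of smooth functionals are known to be of second order \citep{Charrier2012,Guth2024}, but these estimates also add up the discarded variances.

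Two special cases suggest that much larger errors are harmless. The distance between $\Nor(0,\Id+\Sigma)$ and $\Nor(0,\Id)$ is governed by the Hilbert--Schmidt norm of $\Sigma$, and not by its trace \citep{Devroye2018}. For non-Gaussian noise, \emph{independent} symmetric perturbations of the coordinates are measured by their $\ell^4$ norm \citep{Sato1993,Okazaki1994}. The error of a nonlinear FM, however, is neither Gaussian nor independent across observations.

\subsection{Bias, covariance and the EABF}

Let $\theta_k$ be the truncation of $\theta$ and let
$$
X=\frac{G(\theta)-G^n(\theta_k)}{\sigma}
$$
be the standardized forward error. Let $b$ and $\Sigma$ be its mean and covariance given $\theta_k$, and let $d_j$ be its martingale increments as the discarded coefficients are revealed. Theorem~\ref{teo:general} implies, for every prior and every FM for which $b$ exists, that
$$
\EABF\le C_\rho\,E\big[1\wedge(|b|+q)\big],\qquad q^2=E\Big[\sum_{i,j}\langle d_i,d_j\rangle^2\,\Big|\,\theta_k\Big],
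$$
provided $\int(\rho'')^2/\rho<\infty$. Theorem~\ref{teo:necessary} shows that this condition on $\rho$ is necessary. In its full form Theorem~\ref{teo:general} also contains (\ref{eq:old}).

Under Lipschitz conditions Theorem~\ref{teo:two} determines the error of each individual problem:
$$
\EABF+\EPE\asymp E\big[1\wedge(|b|+\hs\Sigma)\big].
$$
Here $\EPE$ is the expected total variation error in the posterior of $\theta_k$, and the constants depend only on $\rho$. For Gaussian noise Theorem~\ref{teo:gauss} gives explicit constants and the leading term. To our knowledge these results are new for dependent, non-Gaussian forward errors.

Section~\ref{sec:setting} fixes the setting, and Sections~\ref{sec:EABF} and~\ref{sec:two} contain the main theorems. Section~\ref{sec:base} turns them into rules for $K$ and $k$, and Section~\ref{sec:examples} gives examples. Auxiliary lemmas are proved in the appendix.

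\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\hs A^2=\tr A^TA$, and $\tv{P-P'}=\sup_S|P(S)-P'(S)|$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $m,\sigma,n,k$. For densities $p,p'$ we use the standard inequalities
\begin{equation}\label{eq:pinsker}
\tv{p-p'}\le\|\sqrt p-\sqrt{p'}\|_2,\qquad 2\tv{p-p'}^2\le KL(p\,\|\,p')\le\log\int\frac{p^2}{p'},
\end{equation}
and the fact that $\|\sqrt p-\sqrt{p'}\|_2^2$ is subadditive over products.

\section{Setting and reduction lemmas}\label{sec:setting}

Let $\Theta$ be a separable Banach space and let $G,G^n:\Theta\to\R^m$ be Borel maps. Let $\rho$ be a locally absolutely continuous density, with score $\psi=-\rho'/\rho$, taken to be $0$ where $\rho=0$. Put
$$
I_1=\int\frac{(\rho')^2}{\rho},\qquad I_2=\int\frac{(\rho'')^2}{\rho}.
$$
Finiteness of $I_2$ means that $\rho''=u\rho$ as distributions, for some $u\in L^2(\rho)$.

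Let $(\theta,\theta_k)$ be any coupling of $\pi$ and $\pi_k$. Let $W$ be any random element of a Polish space that determines $\theta_k$; the main case is $W=\theta_k$. The noise $\xi$ is independent of $(\theta,W)$, and $Y=G(\theta)+\sigma\xi$.

Denote the numerical posterior by $\Q^n_y[\pi_k]$, set equal to $\pi_k$ where $Z^n_k(y)=0$. It is usually singular to the posterior of $\theta$. We therefore compare it with the exact posterior of the retained part, $\bar\Q_y=\law(\theta_k\,|\,Y=y)$, through the expected posterior error
$$
\EPE=\int\tv{\Q^n_y[\pi_k]-\bar\Q_y}\,Z(y)\,dy .
$$
For a random vector $U$ independent of $\xi$ let
$$
T(U)=\tv{\law(U+\xi)-\law(\xi)} .
$$
Let $T_W$ be the value of $T$ at the conditional law of $X$ given $W$.

\begin{lemma}\label{lem:reduce}
We have $\EABF\le ET_W$ and $\EPE\le2ET_W$. If $W=\theta_k$, then also $ET_W\le\EABF+\EPE$.
\end{lemma}

\begin{proof}
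Let $Y'=G^n(\theta_k)+\sigma\xi$. The laws of $(W,Y)$ and $(W,Y')$ have the same first marginal, so their distance is $ET_W$. Hence the laws $P$ of $(\theta_k,Y)$ and $P'$ of $(\theta_k,Y')$ satisfy $\EABF\le\tv{P-P'}\le ET_W$, with equality on the right if $W=\theta_k$. The measure $P''=\Q^n_y[\pi_k](d\theta)Z(y)dy$ has $\tv{P-P''}=\EPE$ and $\tv{P''-P'}=\EABF$. The remaining claims follow from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:shift}
The functional $T$ is continuous under convergence in law. For $b\in\R^m$ we have $T(U+b)\le T(U)+\|b\|_\rho$, where
$$
\|b\|_\rho:=\frac12E\Big|\sum_ib_i\psi(\xi_i)\Big|\le\frac12\min\Big\{\sqrt{I_1}\,|b|,\ \|\rho'\|_1\sum_i|b_i|\Big\}.
$$
\end{lemma}

\begin{proof}
Continuity follows from Skorokhod's representation and the continuity of translations in $L^1$. Next, $T(U+b)\le T(U)+T(b)$. We may assume $\rho'\in L^1$, since otherwise $\|b\|_\rho=\infty$ for $b\ne0$. Integrating along the segment from $0$ to $b$ gives $T(b)\le\frac12\int|\langle b,\nabla\rho^{\otimes m}\rangle|=\|b\|_\rho$. The last inequality holds because the $\psi(\xi_i)$ are independent and centered.
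\end{proof}

\section{An expected Bayes factor bound for arbitrary priors}\label{sec:EABF}

Assume $E[|X|\,|\,W]<\infty$ a.s. Let $\mathcal A_0\subset\mathcal A_1\subset\cdots$ be any filtration such that $W$ generates $\mathcal A_0$ and $X$ is $\mathcal A_\infty$-measurable. Define
$$
b=E[X|W],\qquad d_j=E[X|\mathcal A_j]-E[X|\mathcal A_{j-1}],
$$
$$
q^2=E\Big[\Big\|\sum_jd_jd_j^T\Big\|_{HS}^2\,\Big|\,W\Big]=E\Big[\sum_{i,j}\langle d_i,d_j\rangle^2\,\Big|\,W\Big].
$$

\begin{theorem}\label{teo:general}
There is an absolute constant $C_0$ such that, with the convention $\infty\cdot0=0$, we have $T_W\le\|b\|_\rho+C_0\sqrt{I_2}\,q$ a.s. Hence
\begin{equation}\label{eq:general}
\max\{\EABF,\tfrac12\EPE\}\le E\Big[1\wedge\big(\|b\|_\rho+C_0\sqrt{I_2}\,q\big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
We work under the conditional law given $W$, and may assume that $q$ and $I_2$ are finite. Cutting the series $\sum d_j$ only decreases $q$. By Lemma~\ref{lem:shift} we may thus assume that $b=0$ and $X=d_1+\dots+d_J$. Note that $\sum_jE|d_j|^4\le q^2$.

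\emph{Step 1: a continuous martingale.} Let $B$ be a real Brownian motion. We can realize the sequence $(d_j)$ so that each $d_j$ is a Borel function of $d_1,\dots,d_{j-1}$ and $B_j-B_{j-1}$. Then $M_t=E[X\,|\,B_s,\,s\le t]$ is a continuous martingale with $M_j-M_{j-1}=d_j$. Let $Q_t$ be its quadratic variation matrix, and put $Q=Q_J$ and $\Delta_j=Q_j-Q_{j-1}$.

The matrices $\Delta_j-d_jd_j^T$ are martingale differences. The Burkholder--Davis--Gundy (BDG) inequality in Hilbert space gives $E\hs{\Delta_j}^2\le E(\tr\Delta_j)^2\le CE|d_j|^4$, with $C$ absolute. By orthogonality, $E\hs{Q-\sum d_jd_j^T}^2\le C\sum E|d_j|^4$. Using BDG once more in each coordinate, we obtain
\begin{equation}\label{eq:bracket}
E\hs Q^2\le Cq^2,\qquad\sum_iEX_i^4\le C\sum_iEQ_{ii}^2\le Cq^2 .
\end{equation}

\emph{Step 2: Gaussian noise.} Let $g\sim\Nor(0,\Id)$ be independent of $B$. We claim that, for every fixed $m\times m$ matrix $R$,
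\begin{equation}\label{eq:gaussmart}
\tv{\law(RX+g)-\law(g)}\le\tfrac52E\hs{RQR^T}.
\end{equation}
Replacing $M$ by $RM$, it is enough to treat $R=\Id$. Let $\tau$ be the first time at which $\hs{Q_t}=\frac12$, or $J$ if there is none. For $z\in\R^m$ the process $\exp(i\langle z,M_t\rangle+\frac12z^TQ_tz)$, stopped at $\tau$, is a bounded martingale. Hence $M_\tau+(\Id-Q_\tau)^{1/2}g$ has characteristic function $e^{-|z|^2/2}$ and is standard normal. The left side of (\ref{eq:gaussmart}) is therefore at most
$$
P(\tau<J)+E\tv{\Nor(0,\Id-Q_\tau)-\Nor(0,\Id)} .
$$
The first term is at most $2E\hs Q$ by Markov's inequality. Since $-\lambda-\log(1-\lambda)\le\lambda^2$ on $[0,\frac12]$, the Kullback--Leibler divergence between the two normal laws is at most $\frac12\hs{Q_\tau}^2$. By (\ref{eq:pinsker}) the second term is at most $\frac12E\hs Q$.

\emph{Step 3: general noise.} Take $\zeta_i,\zeta_i'$ independent with density $\rho$, and independent of $(B,g)$. Let $R$ be the diagonal matrix with entries $R_i=\sqrt{\pi/2}\,(\psi(\zeta_i)-\psi(\zeta_i'))$. For $z\in\R^m$ define $O(z)_i=\zeta_i$ if $z_i>0$ and $O(z)_i=\zeta'_i$ otherwise. Then $O(g)$ has the law of $\xi$. By Lemma~\ref{lem:kernel} and (\ref{eq:pinsker}), for fixed $x\in\R^m$,
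$$
\tv{\law(x+\xi)-\law(O(Rx+g))}\le4\sqrt{I_2}\Big(\sum_ix_i^4\Big)^{1/2}.
$$
Given $(\zeta,\zeta')$ the map $O$ is fixed, so (\ref{eq:gaussmart}) bounds the distance between the conditional laws of $O(RX+g)$ and $O(g)$. Thus
$$
T(X)\le4\sqrt{I_2}\Big(\sum_iEX_i^4\Big)^{1/2}+\tfrac52E\hs{RQR}.
$$
Finally $E\hs{RQR}^2=\sum_{i,j}E[R_i^2R_j^2]\,EQ_{ij}^2\le ER_1^4\,E\hs Q^2$, and $ER_1^4\le CI_2$ by Lemma~\ref{lem:kernel}. Now (\ref{eq:bracket}) gives the bound on $T_W$, and Lemma~\ref{lem:reduce} gives (\ref{eq:general}).
\end{proof}

\begin{theorem}\label{teo:necessary}
Suppose that, for a given $\rho$, there is $C_1<\infty$ such that $\EABF\le C_1Eq$ for all $m$ and all problems with $b=0$. Then $I_2<\infty$.
\end{theorem}

\begin{proof}
Take $\Theta=\R^m$, $G=G^n=\Id$, $\sigma=1$ and $\theta_k=0$. Let $\theta$ have independent coordinates $\pm a$ with equal probabilities, revealed one at a time. Then $q=a^2\sqrt m$, and the EABF is the distance between $\rho^{\otimes m}$ and $\bar\rho_a^{\otimes m}$, where $\bar\rho_a=\frac12(\rho(\cdot-a)+\rho(\cdot+a))$.

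For small $a$ and $m=\lfloor(2C_1a^2)^{-2}\rfloor$ this distance is at most $\frac12$. Hence $(\int\sqrt{\rho\bar\rho_a})^m\ge\frac12$, which gives $\|\sqrt{\bar\rho_a}-\sqrt\rho\|_2\le Ca^2$. For smooth $f$ with compact support it follows that
$$
\Big|\int f(\bar\rho_a-\rho)\Big|\le Ca^2\|f(\sqrt{\bar\rho_a}+\sqrt\rho)\|_2 .
$$
Divide by $a^2$ and let $a\to0$ to get $|\int f''\rho|\le C\|f\|_{L^2(\rho)}$. The Riesz representation theorem gives $\rho''=u\rho$ with $u\in L^2(\rho)$.
\end{proof}

\subsection{Remarks on Theorems \ref{teo:general} and \ref{teo:necessary}}

\begin{itemize}
\item \textbf{The earlier bound.} Take a maximal coupling and $W=(\theta,\theta_k)$. Then $q=0$ and $b=X$, so that
$$
\EABF\le\frac{K}{2\sigma}\min\big\{m\|\rho'\|_1,\sqrt{mI_1}\big\}+\tv{\pi_k-\pi}.
$$
For symmetric unimodal $\rho$ we have $\|\rho'\|_1=2\rho(0)$. This recovers (\ref{eq:old}) with no neglected terms.

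\item \textbf{Size of the gain.} If $X$ is a sum of $r$ orthogonal increments of length $a$, then $q=a^2\sqrt r$ while $|X|^2=a^2r$. So the bound can tend to zero while the forward error tends to infinity.

\item \textbf{Sources of the method.} Completing the variance of a martingale by a Gaussian is a standard device. For dimension-free uses of martingale embeddings see \citet{Eldan2020}; related bounds for Gaussian noise follow from the Stein kernel estimates of \citet{Ledoux2015}. Step 3 is a comparison of experiments in the sense of Le Cam. The condition $I_2<\infty$ and the random signs in Theorem~\ref{teo:necessary} come from the work of \citet{Sato1993} and \citet{Okazaki1994} on independent coordinates.
\end{itemize}

\section{Matching upper and lower bounds}\label{sec:two}

In this section $W=\theta_k$ and $\Sigma=\Cov(X|\theta_k)$. Since $\Sigma=E[\sum d_jd_j^T|\theta_k]$, we have $\hs\Sigma\le q$. We show that under Lipschitz conditions $q$ may be lowered to $\hs\Sigma$, and no further.

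Let $\mathcal L(\ell)$ be the weak closure of the set of laws of $F(v)$, where $v$ is standard normal in some $\R^d$ and $F:\R^d\to\R^m$ is $\ell$-Lipschitz.

\begin{assumption}\label{assp}
(a) The density $\rho$ is positive, has mean $0$ and variance $1$, and $\psi$ is Lipschitz. (b) The law of $X$ given $\theta_k$ belongs to $\mathcal L(\ell)$ a.s.
\end{assumption}

Part (a) covers Gaussian, logistic and finite variance Student noise. Part (b) holds if $G$ is Lipschitz in the discarded coefficients and these are, for example, independent normal, truncated normal or uniform variables. The number $\ell$ measures the effect of the worst single direction. Smallness of $\ell$ puts no bound on $|X|$.

By Gaussian concentration, weak convergence within $\mathcal L(\ell)$ implies convergence of all moments. In view of Lemma~\ref{lem:shift}, we may therefore condition on $\theta_k$ and take $X=F(v)$ in the proofs below. The Gaussian Poincar\'e inequality then gives $\Var f(X)\le\ell^2E|\nabla f(X)|^2$, and in particular $\Sigma\preceq\ell^2\Id$.

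\begin{theorem}\label{teo:two}
There are $\ell_0,c,C>0$, depending only on $\rho$, such that Assumption~\ref{assp} with $\ell\le\ell_0$ implies
$$
c\,(1\wedge\delta)\le T_W\le C\,(1\wedge\delta)\quad\text{a.s.},\qquad\text{where }\delta=|b|+\hs\Sigma .
$$
Consequently
\begin{equation}\label{eq:two}
c\,E[1\wedge\delta]\le\EABF+\EPE\le3C\,E[1\wedge\delta].
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal R$ be the density of $\law(X+\xi)$ with respect to $\law(\xi)$, so that $T(X)=\frac12E|\mathcal R(\xi)-1|$. Lemma~\ref{lem:chi} provides $\ell_0\le1$ such that, for every $\delta_0$,
\begin{equation}\label{eq:chi}
\|\mathcal R(\xi)-1\|_2\le C(\rho,\delta_0)\,\delta\qquad\text{if }\delta\le\delta_0 .
\end{equation}
The choice $\delta_0=1$ gives the upper bound. We turn to the lower bound.

\emph{Step 1: three statistics.} Since $\psi$ is Lipschitz and $\rho$ has finite variance, $\|\rho\|_\infty\le\|\rho'\|_1<\infty$. Hence $w(x)=\int\rho^2-E\rho(x+\xi_1)$ is Lipschitz. The characteristic function of $\rho$ satisfies $|\hat\rho|\ge\frac12$ on $[-1,1]$, so
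$$
w(x)=\frac1{2\pi}\int|\hat\rho(t)|^2(1-\cos tx)\,dt\ge\frac1{4\pi}\Big(1-\frac{\sin x}{x}\Big)\ge c\,(1\wedge x^2).
$$
Split $X_i$ into its projection on $[-1,1]$ and the remainder. The first part has variance at most $E[1\wedge X_i^2]$. By the Poincar\'e inequality the second has variance at most $P(|X_i|\ge1)$. Therefore
\begin{equation}\label{eq:diag}
\Sigma_{ii}\le4E[1\wedge X_i^2]\le CEw(X_i).
\end{equation}

Consider the vector $b$, the off-diagonal part of the matrix $EXX^T$, and the vector $(Ew(X_i))_i$. Let $\mu_1,\mu_2,\mu_3$ be their Euclidean or Hilbert--Schmidt norms. Let $a,A,a'$ be the same three objects divided by their norms, with $0/0=0$. Put
$$
S_1(y)=\langle a,y\rangle,\qquad S_2(y)=y^TAy,\qquad S_3(y)=\sum_ia_i'\Big(\int\rho^2-\rho(y_i)\Big).
$$
Then $ES_j(\xi)=0$ and $ES_j(X+\xi)=\mu_j$. By (\ref{eq:diag}),
\begin{equation}\label{eq:mu}
\delta\le\mu_1+\mu_1^2+\mu_2+C\mu_3 .
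\end{equation}
Conditioning on $X$ and applying the Poincar\'e inequality to the conditional means gives
\begin{align*}
\Var S_1(X+\xi)&\le2,\\
\Var S_2(X+\xi)&\le2+8E|AX|^2\le10+8|b|^2,\\
\Var S_3(X+\xi)&\le\|\rho\|_\infty^2+\mathrm{Lip}(w)^2 .
\end{align*}
The same bounds hold for $\Var S_j(\xi)$.

\emph{Step 2: large $\delta$.} If both variances of $S_j$ are at most $V$, Chebyshev's inequality for the event $\{S_j>\mu_j/2\}$ gives $T(X)\ge1-8V/\mu_j^2$. With $j=1$ this shows $T(X)\ge\frac12$ when $|b|\ge6$. Assume from now on that $|b|<6$. Then all the variances are bounded, and by (\ref{eq:mu}) there is $j$ with $\mu_j\ge c\delta$. So there is $\delta_0=\delta_0(\rho)$ such that $T(X)\ge\frac12$ when $\delta>\delta_0$.

\emph{Step 3: $\delta\le\delta_0$.} The variables $S_j(\xi)^2$ are uniformly integrable over all choices of $m,a,A,a'$. Indeed, $S_3(\xi)$ is bounded in $L^4$. For the other two fix $\eta\in(0,1)$ and a bounded function $f$ such that $\bar\xi_i=f(\xi_i)$ is centered and $\|\xi_i-\bar\xi_i\|_2\le\eta$. Orthogonality gives $\|S_j(\xi)-S_j(\bar\xi)\|_2\le C\eta$ for $j=1,2$. Burkholder's inequality, used twice for $S_2$, bounds $\|S_j(\bar\xi)\|_4$ in terms of $\|f\|_\infty$ alone. As $\eta$ is arbitrary, uniform integrability follows.

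For the index $j$ of Step 2 and any $r>0$, (\ref{eq:chi}) gives
$$
c\delta\le\mu_j=E[(\mathcal R(\xi)-1)S_j(\xi)]\le2rT(X)+C\delta\,\|S_j(\xi)1_{\{|S_j(\xi)|>r\}}\|_2 .
$$
Choose $r=r(\rho)$ so that the last term is at most $c\delta/2$. Then $T(X)\ge c\delta/(4r)$. Finally (\ref{eq:two}) follows from Lemma~\ref{lem:reduce}.
\end{proof}

\begin{theorem}\label{teo:gauss}
Let $\rho$ be standard normal and let Assumption~\ref{assp}(b) hold with $0<\ell\le\frac14$. Then
\begin{equation}\label{eq:explicit}
\max\{\EABF,\tfrac12\EPE\}\le\frac{E|b|}{\sqrt{2\pi}}+\frac23E\hs\Sigma ,
\end{equation}
and, almost surely,
\begin{equation}\label{eq:normal}
\tv{\law(X+\xi\,|\,\theta_k)-\Nor(b,\Id+\Sigma)}\le3\ell\,\hs\Sigma .
\end{equation}
\end{theorem}

\begin{proof}
Here $\|b\|_\rho=|b|/\sqrt{2\pi}$, so by Lemma~\ref{lem:shift} and translation invariance we may assume $b=0$. Write $h=\hs\Sigma$ and $p=\ell^2$, and let $X'$ be an independent copy of $X$. A Gaussian integration gives $E\mathcal R(\xi)^2=Ee^{\langle X,X'\rangle}$. By (\ref{eq:pinsker}) and Lemma~\ref{lem:bernstein}, $T(X)\le h/(2\sqrt{1-6p})\le\frac23h$. With Lemma~\ref{lem:reduce} this proves (\ref{eq:explicit}).

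Let $f$ be the density of $X+\xi$, let $f_\Sigma$ be that of $\Nor(0,\Id+\Sigma)$, and let $\lambda_i\in[0,p]$ be the eigenvalues of $\Sigma$. Put $A=\Sigma(\Id+2\Sigma)^{-1}$. Integrating in an eigenbasis of $\Sigma$ gives
$$
\int\frac{f^2}{f_\Sigma}=\prod_i\frac{1+\lambda_i}{\sqrt{1+2\lambda_i}}\;E\exp\Big(X^T(\Id-A)X'-\tfrac12X^TAX-\tfrac12X'^TAX'\Big).
$$
The logarithm of the product is $\frac12\sum\log(1+\lambda_i^2/(1+2\lambda_i))\le h^2/2$. To the expectation we apply H\"older's inequality with exponents $1/(1-p)$ and $1/p$. Lemma~\ref{lem:bernstein} for the vector $(\Id-A)^{1/2}X$ gives
$$
(1-p)\log E\exp\frac{X^T(\Id-A)X'}{1-p}\le\frac{h^2}{2(1-7p)} .
$$
Lemma~\ref{lem:square}, with $r=-p$ and the $1$-Lipschitz function $|A^{1/2}F|/p$, gives
$$
2p\log E\exp\Big(-\frac{X^TAX}{2p}\Big)\le-\frac{\tr A\Sigma}{1+p}\le-\frac{h^2}{(1+p)(1+2p)}\le-(1-3p)h^2 .
$$
Adding the three bounds and using $p\le\frac1{16}$,
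$$
\log\int\frac{f^2}{f_\Sigma}\le\Big(\frac{7}{2(1-7p)}+3\Big)ph^2\le10\,\ell^2h^2 .
$$
Now (\ref{eq:normal}) follows from (\ref{eq:pinsker}).
\end{proof}

\subsection{Remarks on Theorems \ref{teo:two} and \ref{teo:gauss}}

\begin{itemize}
\item \textbf{The leading term.} For Gaussian noise, small $\ell$ and $\hs\Sigma\le1$, the two theorems give
$$
T_W=(1+O(\ell))\,\tv{\Nor(b,\Id+\Sigma)-\Nor(0,\Id)},
$$
uniformly in the dimension and in the FM.

\item \textbf{Correcting the likelihood.} The approximation error approach \citep{Kaipio2007,Schneider2026} treats the forward error as extra Gaussian noise. Consider the version that uses the conditional moments $\sigma b$ and $\sigma^2\Sigma$. By (\ref{eq:normal}) its EABF is at most $3\ell E\hs\Sigma$, a further gain of a factor $\ell$.

\item \textbf{Why the EPE appears.} The EABF alone admits no such lower bound. If $\pi_k=\pi$ and $G^n$ is $G$ composed with a map that preserves $\pi$, the EABF vanishes although the posterior may be wrong.

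\item \textbf{Sources of the method.} Computing $E\mathcal R^2$ with two independent copies is the second moment method of \citet{Ingster2003}. The new ingredient is Lemma~\ref{lem:bernstein}, a Bernstein inequality for $\langle X,X'\rangle$ with its exact variance $\hs\Sigma^2$. The Hanson--Wright inequality of \citet{Adamczak2015} covers a wider class of vectors, but its variance term for this form is proportional to $m$.
\end{itemize}

\section{Using a base: the choice of $K$ and $k$}\label{sec:base}

Following \citet{Christen2017}, let
$$
\theta=\theta_0+\sum_{j=1}^{\kappa}\beta_j\phi_j,\qquad\theta_k=\theta_0+\sum_{j=1}^{\kappa\wedge k}\beta_j\phi_j ,
$$
with linearly independent $\phi_j$. We allow $\kappa=\infty$, and assume that the series converges a.s. Let $\kappa,\beta_1,\beta_2,\dots$ be independent. Let $\beta_j$ be centered and satisfy the Poincar\'e inequality $\Var f(\beta_j)\le s_j^2Ef'(\beta_j)^2$, where $s_j$ is nonincreasing and $\sum s_j^2<\infty$. Normal, uniform and Laplace coefficients qualify, with $s_j$ proportional to their standard deviations.

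Suppose that $G$ is continuous and has directional derivatives $\partial_jG$ along $\phi_j$. Suppose also that, for all $\vartheta\in\Theta$, all finitely supported sequences $x$, all $t\in\R$ and all $j>k$,
\begin{align}
\Big|G\Big(\vartheta+\sum_{j>k}x_j\phi_j\Big)-G(\vartheta)\Big|&\le L_1\sqrt m\,|x|,\label{eq:L1}\\
|G(\vartheta+t\phi_j)-G(\vartheta)-t\,\partial_jG(\vartheta)|&\le L_2\sqrt m\,t^2 .\label{eq:L2}
\end{align}
Write $N=m/\sigma^2$.

\begin{corollary}\label{cor:base}
If $I_2<\infty$ and $|G_i-G_i^n|\le K$ for all $i$, then
$$
\max\{\EABF,\tfrac12\EPE\}\le\tfrac12\sqrt{I_1N}\,K+P(\kappa>k)\,(1\wedge e_k),
$$
where
$$
e_k=\tfrac12\sqrt{I_1N}\,L_2\sum_{j>k}s_j^2+5C_0\sqrt{I_2}\,L_1^2N\Big(\sum_{j>k}s_j^4\Big)^{1/2}.
$$
Suppose instead that $\kappa=\infty$ and that $G^n(\theta_k)$ is within $K$ of $E[G(\theta)|\theta_k]$ in each coordinate. Then the bound holds without the first term of $e_k$, and neither (\ref{eq:L2}) nor differentiability is needed.
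\end{corollary}

\begin{proof}
Condition on $W=(\kappa,\beta_1,\dots,\beta_k)$. Let $d_j$, $j>k$, be the increment produced by revealing $\beta_j$, and put $L=L_1\sqrt N$. By (\ref{eq:L1}) the values of $G$ at the partial sums converge in $L^2$, so by Lemma~\ref{lem:shift} it suffices to bound $b$ and $q$ for finite $\kappa$.

Adding the discarded terms one at a time, (\ref{eq:L2}) and $E\beta_j=0$ give $|b|\le\sqrt N(K+L_2\sum_{j>k}s_j^2)$. In the second case of the statement, $|b|\le\sqrt NK$ by hypothesis.

The Poincar\'e inequality gives $E\beta_j^2\le s_j^2$ and $E\beta_j^4\le5s_j^4$. With $\beta_j'$ an independent copy of $\beta_j$, (\ref{eq:L1}) gives $|d_j|\le LE[|\beta_j-\beta_j'|\,|\,\beta_j]$. Hence $E|d_j|^2\le2L^2s_j^2$ and $E|d_j|^4\le16L^4s_j^4$. Let $E_i$ and $\Var_i$ be conditional on $\beta_1,\dots,\beta_i$. Since Poincar\'e inequalities tensorize and $s_j\le s_i$ for $j>i$,
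$$
\sum_{j>i}E_i\langle d_i,d_j\rangle^2=\Var_i\langle d_i,X\rangle\le L^2s_i^2|d_i|^2 .
$$
Thus $q^2\le20L^4\sum_{j>k}s_j^4$. On $\{\kappa\le k\}$ we have $q=0$ and $|b|\le\sqrt NK$. Theorem~\ref{teo:general} completes the proof.
\end{proof}

\citet{Christen2017} bound the truncation term by $P(\kappa>k)$. The corollary multiplies this by $1\wedge e_k$, and so remains useful for $\kappa=\infty$.

Let $s_j=j^{-a}$ and $N\ge1$. The EABF and the EPE stay below any fixed threshold once
\begin{equation}\label{eq:rule}
K\le c\,\frac{\sigma}{\sqrt m},\qquad k\ge C\Big(\frac m{\sigma^2}\Big)^{2/(4a-1)} .
\end{equation}
This holds for $a\ge\frac34$, and for all $a>\frac12$ if $G$ is linear or the solver targets the conditional mean. Asking for a small mean square error, $N\sum_{j>k}s_j^2\le c$, would require $k\ge CN^{1/(2a-1)}$. For a Brownian type prior ($a=1$) and fixed $\sigma$, the number of terms drops from order $m$ to order $m^{2/3}$.

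\section{Examples}\label{sec:examples}

The first two examples show that the truncation level in (\ref{eq:rule}) is optimal. In both, the noise is Gaussian, $\theta_0=0$ and $\beta_j=j^{-a}v_j$, with $a>\frac12$ and independent standard normal $v_j$. The third shows that the hypotheses of Theorem~\ref{teo:two} cannot simply be dropped.

\subsection{A 1D wave equation}

In the wave equation example of \citet{Christen2017}, the displacement at time one is $G_i(\theta)=\sum_j(-1)^j\beta_j\sin(j\pi z_i)$. Take $z_i=i/(m+1)$, $\kappa=m$, $G^n=G$ and $1\le k\le m/2$. The right side of (\ref{eq:old}) equals one.

The vectors $(\sin j\pi z_i)_i$, $j\le m$, are orthogonal with squared length $(m+1)/2$. On the span of these modes Corollary~\ref{cor:base} applies with $L_1=1$ and $L_2=0$. The coordinates of $Y/\sigma$ along the vectors with $k<j\le2k$ are independent centered normal variables. Their variances are $1$ under the numerical model and $1+\lambda_j$ under the theoretical one, with $\lambda_j\ge Nj^{-2a}/2$. By \citet[Theorem 1.1]{Devroye2018}, the distance between two such laws is at least $\frac1{100}(1\wedge(\sum\lambda_j^2)^{1/2})$. Hence
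$$
\EABF\asymp1\wedge Nk^{1/2-2a},
$$
so the corollary is sharp for the EABF itself.

\subsection{A 1D heat equation with unknown conductivity}

Let $\Theta=L^2(0,1)$ and $\kappa=\infty$, with $\phi_{2l-1}=\sqrt2\cos2\pi lt$ and $\phi_{2l}=\sqrt2\sin2\pi lt$. Let the conductivity be $1/\varphi(\theta(t))$, where $\varphi$ is positive, nondecreasing, nonconstant and $1$-Lipschitz. Under a unit flux the stationary temperature satisfies $u'=\varphi(\theta)$. We observe its mean gradient on $m$ equal cells,
$$
G_i(\theta)=m\int_{(i-1)/m}^{i/m}\varphi(\theta(t))\,dt .
$$
Let $G^n(\theta_k)=E[G(\theta)|\theta_k]$. This amounts to convolving $\varphi$ with a normal density of variance $\sum_{j>k}j^{-2a}\phi_j(t)^2$. We claim that for $1\le k\le m/52$ and all $\sigma$,
\begin{equation}\label{eq:heat}
\EABF+\EPE\asymp1\wedge Nk^{1/2-2a},\qquad E|X|^2\ge cNk^{1-2a},
\end{equation}
with constants depending only on $a$ and $\varphi$.

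Condition (\ref{eq:L1}) holds with $L_1=1$, so Corollary~\ref{cor:base} gives the upper bound. For the lower bounds put $c_j=E[Xv_j|\theta_k]$, $j>k$. Bessel's inequality gives $\Sigma\succeq\sum c_jc_j^T$. Hence $\tr\Sigma\ge\sum|c_j|^2$ and $\hs\Sigma^2\ge\sum|c_j|^4$.

Let $\omega(t)=E[\varphi'(\theta(t))|\theta_k]\in[0,1]$, and let $\Pi$ be the orthogonal projection on functions that are constant on each cell. Gaussian integration by parts gives
$$
|c_j|=\sqrt Nj^{-a}\|\Pi(\omega\phi_j)\|_2\ge\sqrt Nj^{-a}\int_0^1\omega\,\phi_j\,\Pi\phi_j .
$$
For $k<l\le2k$ we have $\phi_{2l-1}\Pi\phi_{2l-1}+\phi_{2l}\Pi\phi_{2l}\ge2-8\pi l/m\ge1$. So at least $k$ indices satisfy $|c_j|\ge\frac12\sqrt N(4k)^{-a}\bar\omega$, where $\bar\omega=\int_0^1\omega\le1$. The mean $E\bar\omega=\int_0^1E\varphi'(\theta(t))dt$ is positive and does not depend on $k,m,\sigma$. This proves the bound on $E|X|^2$, and also $E[1\wedge\hs\Sigma]\ge c(1\wedge Nk^{1/2-2a})$.

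Assumption~\ref{assp} holds with $\ell=\sqrt Nk^{-a}$. If $\ell\le\ell_0$, Theorem~\ref{teo:two} gives the lower bound in (\ref{eq:heat}). Otherwise add Gaussian noise to the data until $\ell=\ell_0$. This cannot increase $T_W$, and afterwards $Nk^{1/2-2a}\ge\ell_0^2$. So $ET_W\ge c$, and Lemma~\ref{lem:reduce} completes the proof of (\ref{eq:heat}).

At the level (\ref{eq:rule}) the Bayes factor and the posterior are thus accurate, while $E|X|^2$ grows at least like $\sqrt k$.

\subsection{Sparse forward errors}

Take $G=G^n=\Id$, $\sigma=1$ and $\theta_k=0$, so that $\EABF=T(X)$. Let $X_i=\ell\,\mathrm{sgn}(v_i)(|v_i|-t)_+$ with $t^2=1.02\log m$. The law of $X$ is in $\mathcal L(\ell)$, $b=0$ and $EX_i^2=O(m^{-0.51})$. Thus $\delta\to0$ as $m\to\infty$. Nevertheless $\EABF\to1$ in each of the following cases.

\begin{itemize}
\item \textbf{Large $\ell$.} Let the noise be Gaussian and $\ell=3$. Then $X_i+\xi_i\ge3v_i+\xi_i-3t$. Divided by $\sqrt{2\log m}$, the maximum of the right side tends in probability to $\sqrt{10}-3\sqrt{0.51}>1$, and that of the $\xi_i$ tends to $1$.

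\item \textbf{Light tailed noise.} Let $\rho$ have compact support, which is compatible with $I_2<\infty$, and let $\ell>0$ be arbitrary. Then $\max_iX_i\to\infty$ in probability.

\item \textbf{Exponential tails.} Let the noise be Gaussian and $\ell>0$, but take standard Laplace $v_i$ and $t=\frac34\log m$. Then $\delta=O(m^{-1/4})$ and $\max_iX_i\sim\frac\ell4\log m$. So a Poincar\'e inequality cannot replace Assumption~\ref{assp}(b).
\end{itemize}

\section{Discussion}

A forward error affects the analysis in two ways. Its conditional mean acts at first order, and leads to the solver tolerance $\sigma/\sqrt m$. Its fluctuation acts at second order and through a Hilbert--Schmidt norm, which permits a much shorter series. Under the hypotheses of Theorem~\ref{teo:two} these two quantities determine the total error up to constants.

The results have limits. The EPE concerns the retained parameter $\theta_k$, and we make no claim that the data are uninformative about the discarded coefficients. The constants are explicit only in Theorem~\ref{teo:gauss}. For Gaussian noise the bound by $|b|+\hs\Sigma$ holds for $\ell\le\frac14$ and fails for $\ell=3$; we have not determined the critical value.

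\begin{thebibliography}{99}

\bibitem[Adamczak(2015)]{Adamczak2015} Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20.

\bibitem[Bobkov and G\"otze(1999)]{Bobkov1999} Bobkov, S. G. and F. G\"otze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163.

\bibitem[Capistr\'an et al.(2016)]{Capistran2016} Capistr\'an, M. A., J. A. Christen and S. Donnet (2016). Bayesian analysis of ODEs: solver optimal accuracy and Bayes factors. \emph{SIAM/ASA J. Uncertain. Quantif.} 4.

\bibitem[Charrier(2012)]{Charrier2012} Charrier, J. (2012). Strong and weak error estimates for elliptic partial differential equations with random coefficients. \emph{SIAM J. Numer. Anal.} 50.

\bibitem[Christen et al.(2016)]{Christen2016} Christen, J. A., M. A. Capistr\'an and M. A. Moreles (2016). Numerical posterior distribution error control and expected Bayes factors in the Bayesian uncertainty quantification of inverse problems. arXiv:1607.02194.

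\bibitem[Christen et al.(2017)]{Christen2017} Christen, J. A., M. A. Capistr\'an, M. L. Daza-Torres, H. Flores-Arg\"uedas and J. C. Montesinos-L\'opez (2017). Posterior distribution existence and error control in Banach spaces in the Bayesian approach to UQ in inverse problems. arXiv:1712.03299.

\bibitem[Cui and Zahm(2021)]{Cui2021} Cui, T. and O. Zahm (2021). Data-free likelihood-informed dimension reduction of Bayesian inverse problems. \emph{Inverse Problems} 37.

\bibitem[Cvetkovi\'c and Lie(2025)]{Cvetkovic2025} Cvetkovi\'c, N. and H. C. Lie (2025). Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541.

\bibitem[Daza-Torres et al.(2020)]{Daza2020} Daza-Torres, M. L. et al. (2020). Error control in the numerical posterior distribution in the Bayesian UQ analysis of a semilinear evolution PDE. arXiv:2001.04977.

\bibitem[Devroye et al.(2018)]{Devroye2018} Devroye, L., A. Mehrabian and T. Reddad (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

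\bibitem[Eldan et al.(2020)]{Eldan2020} Eldan, R., D. Mikulincer and A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.

\bibitem[Guth and Kaarnioja(2024)]{Guth2024} Guth, P. A. and V. Kaarnioja (2024). Generalized dimension truncation error analysis for high-dimensional numerical integration: lognormal setting and beyond. \emph{SIAM J. Numer. Anal.} 62.

\bibitem[Ingster and Suslina(2003)]{Ingster2003} Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Kaipio and Somersalo(2007)]{Kaipio2007} Kaipio, J. and E. Somersalo (2007). Statistical inverse problems: discretization, model reduction and inverse crimes. \emph{J. Comput. Appl. Math.} 198.

\bibitem[Ledoux et al.(2015)]{Ledoux2015} Ledoux, M., I. Nourdin and G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25.

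\bibitem[Okazaki and Sato(1994)]{Okazaki1994} Okazaki, Y. and H. Sato (1994). Distinguishing a sequence of random variables from a random translate of itself. \emph{Ann. Probab.} 22.

\bibitem[Sato and Watari(1993)]{Sato1993} Sato, H. and C. Watari (1993). Some integral inequalities and absolute continuity of a symmetric random translation. \emph{J. Funct. Anal.} 114.

\bibitem[Schneider and Helin(2026)]{Schneider2026} Schneider, F. and T. Helin (2026). Optimal approximation error approach in Bayesian inverse problems. arXiv:2610.38434.

\bibitem[Shepp(1965)]{Shepp1965} Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.} 36.

\bibitem[Sprungk(2020)]{Sprungk2020} Sprungk, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems} 36.

\bibitem[Stuart(2010)]{Stuart2010} Stuart, A. M. (2010). Inverse problems: a Bayesian perspective. \emph{Acta Numerica} 19.

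\end{thebibliography}

\appendix

\section{Auxiliary lemmas}

The first inequality in the next lemma is known \citep[see][]{Sato1993}. We include its short proof.

\begin{lemma}\label{lem:kernel}
Let $I_2<\infty$. Then $\int\psi^4\rho\le\frac94I_2$. Moreover, let $\zeta,\zeta'\sim\rho$ and $g\sim\Nor(0,1)$ be independent, and put $R=\sqrt{\pi/2}\,(\psi(\zeta)-\psi(\zeta'))$. For $x\in\R$ let $\tilde\rho_x$ be the density of the variable that equals $\zeta$ if $Rx+g>0$ and $\zeta'$ otherwise. Then
$$
\big\|\sqrt{\rho(\cdot-x)}-\sqrt{\tilde\rho_x}\big\|_2\le4\sqrt{I_2}\,x^2 .
$$
\end{lemma}

\begin{proof}
Since $\rho$ and $\rho''$ are integrable, $\rho'$ is integrable, bounded and vanishes at infinity. For $\eta>0$, integration by parts and the Cauchy--Schwarz inequality give
$$
\int\frac{(\rho')^4}{(\rho+\eta)^3}=\frac32\int\frac{(\rho')^2\rho''}{(\rho+\eta)^2}\le\frac32\sqrt{I_2}\Big(\int\frac{(\rho')^4}{(\rho+\eta)^3}\Big)^{1/2}.
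$$
So the left side is at most $\frac94I_2$, and $\eta\to0$ gives the first claim. It also follows that $\|(\sqrt{\rho+\eta})''\|_2\le(\frac12+\frac38)\sqrt{I_2}$. Apply Taylor's formula to $\sqrt{\rho+\eta}$ and let $\eta\to0$. Fatou's lemma gives
\begin{equation}\label{eq:taylor}
\big\|\sqrt{\rho(\cdot-x)}-\sqrt\rho\,(1+x\psi/2)\big\|_2\le\tfrac12\sqrt{I_2}\,x^2 .
\end{equation}

Let $\Phi$ be the standard normal distribution function and $\chi(z)=2\Phi(\sqrt{\pi/2}\,z)-1$. Then $|\chi(z)|\le|z|$ and $|\chi(z)-z|\le z^2$. By the symmetry between $\zeta$ and $\zeta'$,
$$
\tilde\rho_x=\rho\,(1+u),\qquad u(y)=E\chi\big(x(\psi(y)-\psi(\zeta))\big).
$$
Since $E\psi(\zeta)=0$, both $u^2$ and $|u-x\psi|$ are at most $x^2(\psi^2+I_1)$. Also $|\sqrt{1+u}-1-u/2|\le u^2/2$ for $u\ge-1$. Hence
$$
\big\|\sqrt{\tilde\rho_x}-\sqrt\rho\,(1+x\psi/2)\big\|_2\le x^2\|\psi^2+I_1\|_{L^2(\rho)}\le3\sqrt{I_2}\,x^2 .
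$$
Together with (\ref{eq:taylor}) this proves the lemma.
\end{proof}

The next lemma is a standard consequence of the dual form of Talagrand's transport inequality \citep{Bobkov1999}. That result states that, for a standard normal vector $v$ and continuous $f$ with $f(v)$ integrable,
\begin{equation}\label{eq:BG}
E\exp\inf_y\{f(y)+\tfrac12|v-y|^2\}\le\exp Ef(v).
\end{equation}

\begin{lemma}\label{lem:square}
If $\varphi\ge0$ is $1$-Lipschitz and $-\infty<r<1$, then
$$
\log E\exp\big(\tfrac r2\varphi(v)^2\big)\le\frac{r}{2(1-r)}E\varphi(v)^2 .
$$
\end{lemma}

\begin{proof}
For real $s,t$ we have $\frac r{1-r}t^2+(s-t)^2-rs^2=((1-r)s-t)^2/(1-r)\ge0$. Take $s=\varphi(v)$ and $t=\varphi(y)$, and apply (\ref{eq:BG}) to $f=\frac{r}{2(1-r)}\varphi^2$.
\end{proof}

\begin{lemma}\label{lem:bernstein}
Let $X=F(v)$ be centered with covariance $\Sigma$, where $F$ is $\ell$-Lipschitz. Let $X'$ be an independent copy. For $t>0$ with $6t\ell^2<1$,
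$$
\log Ee^{t\langle X,X'\rangle}\le\frac{t^2\hs\Sigma^2}{2(1-6t\ell^2)} .
$$
\end{lemma}

\begin{proof}
By scaling let $\ell=1$. Write $X=F(B_1)$ for a Brownian motion $B$ in $\R^d$, independent of $X'$. It\^o's formula gives $X=\int_0^1J_s\,dB_s$, where $J_s=E[\nabla F(B_1)|B_s]$ has operator norm at most one. Put $Q=\int_0^1J_sJ_s^Tds$, so that $0\preceq Q\preceq\Id$. Since $J$ is bounded, the exponential martingales are true martingales:
\begin{equation}\label{eq:expmart}
E\exp\big(z^TX-\tfrac12z^TQz\big)=1,\qquad z\in\mathbb C^m .
\end{equation}

For nonnegative variables $U,V$ write $U\lhd V$ if
$$
E\exp\Big(\frac r2U-\frac r{2(1-r)}V\Big)\le1\qquad\text{for all }0<r<1 .
$$
We claim that
\begin{equation}\label{eq:chain}
X'^TQX'\ \lhd\ \tr Q\Sigma\ \lhd\ X^T\Sigma X\ \lhd\ \hs\Sigma^2 .
\end{equation}
The first relation is Lemma~\ref{lem:square} for $|Q^{1/2}X'|$, conditionally on $B$. The third is Lemma~\ref{lem:square} for $|\Sigma^{1/2}X|$, since $\Sigma\preceq\Id$.

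For the second, put $z=i\sqrt r\,\Sigma^{1/2}g$ in (\ref{eq:expmart}) and integrate over a standard normal vector $g$. Let $D=r\Sigma^{1/2}Q\Sigma^{1/2}\preceq r\,\Id$. The integrand has modulus at most $e^{r|g|^2/2}$, so Fubini's theorem applies and
\begin{align*}
1&=E\Big[\det(\Id-D)^{-1/2}\exp\Big(-\frac r2X^T\Sigma^{1/2}(\Id-D)^{-1}\Sigma^{1/2}X\Big)\Big]\\
&\ge E\exp\Big(\frac12\tr D-\frac r{2(1-r)}X^T\Sigma X\Big).
\end{align*}
As $\tr D=r\tr Q\Sigma$, this proves (\ref{eq:chain}).

Let $\nu$ be the probability measure with density proportional to $e^{t\langle X,X'\rangle}$, and let $H$ be its Kullback--Leibler divergence from the original measure. Since $|X|\le|F(0)|+|B_1|$ and $t<1$, the measure $\nu$ is well defined, $X$ and $X'$ have all moments under it, and $H<\infty$. By Jensen's inequality, $Ee^S\le1$ implies $E_\nu S\le H$ for $\nu$-integrable $S$. Thus $U\lhd V$ implies $E_\nu U\le2H/r+E_\nu V/(1-r)$. Optimizing in $r$,
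$$
\sqrt{E_\nu U}\le\sqrt{E_\nu V}+\sqrt{2H}.
$$
So (\ref{eq:chain}) yields $(E_\nu X'^TQX')^{1/2}\le\hs\Sigma+3\sqrt{2H}$.

Next, (\ref{eq:expmart}) with $z=rX'$ gives $rE_\nu\langle X,X'\rangle\le H+\frac{r^2}2E_\nu X'^TQX'$ for all $r>0$. Therefore
$$
E_\nu\langle X,X'\rangle\le\sqrt{2H}\,(E_\nu X'^TQX')^{1/2}\le\sqrt{2H}\,\hs\Sigma+6H .
$$
Finally,
$$
\log Ee^{t\langle X,X'\rangle}=tE_\nu\langle X,X'\rangle-H\le t\hs\Sigma\sqrt{2H}-(1-6t)H .
$$
Maximizing the right side over $H\ge0$ gives the result.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\rho>0$ have a Lipschitz score. There is $\ell_0=\ell_0(\rho)\in(0,1]$ with the following property. Let $X=F(v)$ have mean $b$ and covariance $\Sigma$, where $F$ is $\ell$-Lipschitz and $\ell\le\ell_0$. If $\delta=|b|+\hs\Sigma\le\delta_0$, then the density $\mathcal R$ of $\law(X+\xi)$ with respect to $\law(\xi)$ satisfies $\|\mathcal R(\xi)-1\|_2\le C(\rho,\delta_0)\,\delta$.
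\end{lemma}

\begin{proof}
Multiplying $X$ and $\xi$ by a constant, we may assume that $\psi$ is $1$-Lipschitz. Put $r_x(y)=\rho(y-x)/\rho(y)$ and $\Gamma(x,z)=E[r_x(\xi_1)r_z(\xi_1)]$. Then
$$
E\mathcal R(\xi)^2=E\prod_i\Gamma(X_i,X_i').
$$

\emph{Step 1: a bound for $\Gamma$.} Since $\psi=-(\log\rho)'$ is $1$-Lipschitz,
\begin{equation}\label{eq:r}
|\log r_x-x\psi|\le x^2/2,\qquad r_xr_z\le e^{|xz|}r_{x+z}.
\end{equation}
As $Er_x(\xi_1)=1$, we get $Ee^{x\psi(\xi_1)}\le e^{x^2/2}$ for all $x$. In particular $E\psi(\xi_1)=0$ and $I_1\le1$. By (\ref{eq:r}) and $|e^u-1-u|\le u^2e^{|u|}$, the centered function $f_x=r_x-1-x\psi$ has $\|f_x\|_{L^2(\rho)}\le Cx^2$ for $|x|\le1$.

Let $\bar\psi(x)=E\psi(\xi_1+x)=I_1x+\int f_x\psi\rho$. This function is $1$-Lipschitz and vanishes at $0$. Treating $|x|\le1$ and $|x|>1$ separately, we get
\begin{equation}\label{eq:psibar}
|\bar\psi(x)-I_1x|\le Cx^2,\qquad x\in\R .
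\end{equation}
We claim that
$$
\Delta(x,z):=\log\Gamma(x,z)-x\bar\psi(z)-z\bar\psi(x)+I_1xz\le C\min\{|xz|,x^2z^2\}.
$$
By (\ref{eq:r}), $\Delta\le4|xz|$. By symmetry it remains to show $\Delta\le Cx^2z^2$ when $|z|\le1$. If also $|x|\le1$, use $\log\Gamma\le\Gamma-1$ and expand the product to get $\Delta\le\int f_xf_z\rho\le Cx^2z^2$.

If $|x|>1$, write $\psi(\xi_1+x)=\psi(\xi_1)+V$, where $|V|\le|x|$ and $EV=\bar\psi(x)$. By (\ref{eq:r}), the Cauchy--Schwarz inequality and Hoeffding's lemma,
$$
\Gamma(x,z)=Er_z(\xi_1+x)\le e^{z^2/2}\big(Ee^{2z\psi(\xi_1)}\,Ee^{2zV}\big)^{1/2}\le\exp\big(z\bar\psi(x)+\tfrac32z^2+x^2z^2\big).
$$
With (\ref{eq:psibar}) this gives $\Delta\le\frac32z^2+x^2z^2+C|x|z^2\le Cx^2z^2$, and the claim is proved.

Now $\min\{|u|,u^2\}\le C\log\cosh u$, and $t\log\cosh u\le\log\cosh tu$ for $t\ge1$. So there is an absolute constant $t_0\ge4$ with $\Delta(x,z)\le\frac14\log\cosh(t_0xz)$. Set $\ell_0^2=1/(24t_0)$.

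\emph{Step 2: reduction to inner products.} Let $U=(\bar\psi(X_i))_i$. This is also an $\ell$-Lipschitz function of $v$, and $|U|\le|X|$. For $|t|\le t_0$ put
$$
\mathcal M_t(X)=Ee^{t\langle X,X'\rangle}=\sum_\gamma\frac{t^{|\gamma|}}{\gamma!}(EX^\gamma)^2 ,
$$
where $\gamma$ runs over multi-indices. This expansion and those below are justified by $Ee^{t_0|X||X'|}<\infty$. Comparing the series term by term, with the Cauchy--Schwarz inequality in the first case, gives
$$
Ee^{4\langle X,U'\rangle}\le\sqrt{\mathcal M_{t_0}(X)\mathcal M_{t_0}(U)},\qquad\mathcal M_{-4I_1}(X)\le\mathcal M_{t_0}(X),
$$
$$
E\prod_i\cosh(t_0X_iX_i')\le\mathcal M_{t_0}(X).
$$
By Step 1 and H\"older's inequality with four equal exponents,
\begin{equation}\label{eq:holder}
E\mathcal R(\xi)^2\le\mathcal M_{t_0}(X)^{3/4}\mathcal M_{t_0}(U)^{1/4}.
\end{equation}

\emph{Step 3: the two factors.} With $X_0=X-b$ we have $\langle X,X'\rangle=|b|^2+\langle b,X_0+X_0'\rangle+\langle X_0,X_0'\rangle$. Apply the Cauchy--Schwarz inequality, then Gaussian concentration to the linear term and Lemma~\ref{lem:bernstein} to the bilinear one:
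\begin{equation}\label{eq:M}
\log\mathcal M_{t_0}(X)\le t_0|b|^2+2t_0^2\ell^2|b|^2+\frac{t_0^2\hs\Sigma^2}{1-12t_0\ell^2}\le2t_0^2\delta^2 .
\end{equation}
From here on constants may depend on $\delta_0$. By (\ref{eq:M}), $\mathcal M_{t_0}(X)-1\le C\delta^2$. Keeping only some terms of its series,
$$
\sum_i(EX_i^2)^2+\sum_{i,j}(EX_i^2X_j^2)^2\le C\delta^2 .
$$
By (\ref{eq:psibar}), $U=I_1X+S$ with $|S_i|\le CX_i^2$. The last display then gives $|ES|+\hs{ESS^T}\le C\delta$. Since $\Cov U\preceq2I_1^2\Sigma+2ESS^T$, we get $|EU|+\hs{\Cov U}\le C\delta$. So (\ref{eq:M}), applied to $U$, gives $\log\mathcal M_{t_0}(U)\le C\delta^2$. By (\ref{eq:holder}),
$$
\|\mathcal R(\xi)-1\|_2^2=E\mathcal R(\xi)^2-1\le e^{C\delta^2}-1\le C\delta^2 .\qedhere
$$
\end{proof}

\end{document}
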